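# Asking & Playing: When Do Follower Oracles Need Counterfactual Queries?

Claude

*Autonomous unpublished manuscript*

## Abstract

A follower can find a best response to a Stackelberg leader by playing against it, or by asking what it would do in states of the follower's choosing. The query oracles of Gerstgrasser and Parkes permit the second approach. We determine when this saves interaction with the leader. In every deterministic Markov game in which the leader observes the state, an oracle making $Q$ queries can be replaced by a follower that plays $O(H^3(Q+1)\log(2|A||B|))$ episodes, where $H$ is the horizon and $A,B$ are the action sets. With random transitions, the overhead for approximate responses is polynomial in the number $W$ of states over which chance can spread a play, and linear in $W$ for turn-based games. Neither bound depends on the number of states. Finally, we show that hiding one bit from the leader makes queries exponentially more efficient, and that the linear dependence on $W$ is necessary up to logarithmic factors, even at horizon three.

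## 1 Introduction

A Stackelberg leader commits to a policy, and is evaluated against a follower's best response. Gerstgrasser and Parkes (2023) reduce the leader's problem to a POMDP whose episodes begin with an oracle computing this response. Each question the oracle puts to the leader adds a step without reward, so the number of questions is a central cost of the reduction.

Earlier constructions obtained the response by letting the follower learn inside the game (Brero et al., 2021, 2022). A *query oracle* may instead ask about any observation, including one that no follower could bring about. This is the generalization on which the oracle framework rests. We ask whether it is more powerful: if few queries suffice to best-respond in a game, do few episodes of play suffice? We make two contributions:

1. We give a general reduction from queries to play, for leaders that observe the state.
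   - (a) In deterministic games, play matches the best query oracle up to a factor $O(H^3\log(2|A||B|))$ (Theorem 1).
   - (b) In stochastic games, the overhead is governed by the *width* $W$, which counts the outcomes of chance (Theorem 2).
2. We show that both restrictions are needed.
   - (a) One hidden bit gives an exponential separation in a deterministic game (Theorem 3).
   - (b) Chance gives an exponential separation in a fully observed game of horizon three. This matches the turn-based bound of Theorem 2 up to logarithmic factors (Theorem 4).

Our followers do not simulate the query oracle, whose questions may concern unreachable states. We show that its existence forces the game to have small certificates of optimality made of *reachable* states, and we design followers that find such states.

Section 2 defines the two kinds of oracle. Section 3 presents the reduction and Section 4 the separations. Full proofs are in the appendices.

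### 1.1 Prior Work

**Learning Stackelberg Equilibria.** Gerstgrasser et al. (2026) place learning followers and query-based meta-followers in a common framework. We know of no comparison between the optimal costs of the two kinds of oracle. Letchford et al. (2009) and Bacchiocchi et al. (2024) count queries in the opposite direction, from the leader to the follower.

**Simulators and Online Access.** The closest results separate generative models from online reinforcement learning (RL). Wang et al. (2021) give an exponential separation under linear realizability with a gap. Jia et al. (2023) give a superpolynomial one for agnostic policy learning, which does not arise for deterministic MDPs. See also Krishnamurthy et al. (2025). These works restrict the value function or the comparison policies.

Here there is no function approximation. The follower's MDP ranges over a product class, with one free leader action per state. Our upper bounds hold for each such class separately, and Theorem 4 separates the access models within one. It is standard that deterministic dynamics let a learner return to a visited state by replaying its actions. That argument does not cover unvisited states, as Theorem 3 shows.

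**Decision Trees and Planning.** Lemma 1 and the use of maximal disjoint blocks adapt Nisan's (1991) block-sensitivity arguments. Combining certificates with halving is familiar from exact learning (Hegedüs, 1995). We also use robust dynamic programming (Iyengar, 2005), soft value iteration (Ziebart et al., 2010), coset coding (Ozarow and Wyner, 1984) and the Johnson bound. What we add is the reachability of the certificates, followers that exploit it, and the separating games.

## 2 Preliminaries

**Markov games.** We consider one leader and one follower, over a finite horizon.

**Definition 1 (Markov Game).** A game has finite, disjoint layers of states $S_1=\{s_1\},S_2,\dots,S_H$, with union $S$, and finite action sets $A$ for the follower and $B$ for the leader. In state $s\in S_h$ the players simultaneously choose $a$ and $b$. The follower receives $r(s,a,b)\ge0$, and if $h<H$ the next state is drawn from a distribution $P(\cdot\mid s,a,b)$ on $S_{h+1}$. The largest rewards of the $H$ layers sum to at most $1$. The follower sees the state, and the leader sees an observation $o(s)$.

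The game is *fully observed* if $o(s)=s$. It is *turn-based* if, at each state, the reward and transition depend on only one player's action.

As in Gerstgrasser and Parkes (2023), a leader policy $\pi$ maps observations to actions. Appendix D treats randomized leaders. For a follower policy $p:S\to A$, let $V(p,\pi)$ be its expected return and $d^{p,\pi}(s)$ its probability of visiting $s$. Put $V^*(\pi)=\max_pV(p,\pi)$. We call $p$ an *$\varepsilon$-best response* if $V(p,\pi)\ge V^*(\pi)-\varepsilon$. For a function $f$ on states, $f(D)$ means $\sum_{s\in D}f(s)$.

The *width* $W$ is the largest number of states in one layer that have positive probability under a single pair $(p,\pi)$. Deterministic games have width one, however many states they have.

**Follower oracles.** Both kinds of oracle know the game and may randomize. They differ only in their access to $\pi$.

**Definition 2 (Query and Learning Oracles).** A *query oracle* adaptively names observations $o$ and receives $\pi(o)$. A *learning oracle* plays episodes from $s_1$ against $\pi$, and sees the leader's action after each step. Let $Q_\varepsilon$ and $E_\varepsilon$ be the least worst-case numbers of queries and episodes, respectively, with which such an oracle outputs an $\varepsilon$-best response with probability at least $2/3$, for every $\pi$.

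A query oracle can simulate episodes, so $Q_\varepsilon\le HE_\varepsilon$. Our subject is the reverse inequality.

**Example 1.** The follower picks one of $N$ doors, all leading to the same cashier. The leader decides which doors are open and whether the cashier pays. If the cashier refuses, one query shows that searching is pointless. A follower who keeps finding closed doors cannot learn this. Still, $Q_0=\Omega(N)$, because the cashier might pay. A separation needs a game that offers a shortcut against every leader policy.

## 3 A General Reduction from Queries to Play

Can unreachable states always tell the follower where to search? Can it help to read the leader's policy backwards from the end of the game? In this section we bound all such advantages at once. Throughout, the game is fully observed, and for $\delta\ge0$ we write
$$k_\delta=\tfrac32\big(Q_\delta+\min\{W,1/\delta\}\big).$$

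We start with a simple consequence of having an efficient query oracle.

**Lemma 1.** *Let the leader policies $\sigma_1,\dots,\sigma_k$ differ from $\sigma$ only on pairwise disjoint subsets $D_1,\dots,D_k$ of one layer. If $V^*(\sigma_j)>V^*(\sigma)+2\delta$ for every $j$, then $k\le k_\delta$.*

Call a subset $D$ of one layer *$\eta$-reachable under $\sigma$* if some follower policy $q$ has $d^{q,\sigma}(s)\ge\eta$ for all $s\in D$.

**Lemma 2 (Reachable Certificates).** *Let $\delta\ge0$ and $0<\eta\le1/W$. For every leader policy $\sigma$ there is a set $C$, a union of at most $Hk_\delta$ sets that are $\eta$-reachable under $\sigma$, such that every $\sigma'$ agreeing with $\sigma$ on $C$ satisfies*
$$V^*(\sigma')\le V^*(\sigma)+H\big(2\delta+(W-1)\eta\big).$$

The proof (Appendix A) works backwards through the layers, making the leader as generous as possible without appreciably raising $V^*$. Changes at unreachable states are free. Lemma 1 limits the number of reachable sets that must be left alone. Full observation is what allows us to change the leader at each state separately.

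**Theorem 1.** *In every deterministic, fully observed game, a deterministic learning oracle finds an exact best response to every leader policy within*
$$O\big(H^3(Q_0+1)\log(2|A||B|)\big)$$
*episodes.*

The follower keeps weights on all paths that could still improve on its best episode. Suppose some leader policy consistent with the data could keep the follower's return low and also keep it away from every unvisited state of large weight. That policy would have a small certificate whose unvisited states all have little weight. Such a certificate cannot meet enough of the improving paths. The follower can therefore always force progress. Appendix B gives the proof.

**Theorem 2.** *Let $0<\varepsilon<1$ and $\delta=\varepsilon/(21H)$. Every fully observed, turn-based game satisfies*
$$E_\varepsilon=O\big(H^4\varepsilon^{-4}\,W\,(Q_\delta+1/\delta)\,\log(2|A||B|)\big).$$
*With simultaneous moves, the bound holds with a further factor $H^3W^2/\varepsilon^2$.*

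The oracle alternates between two dynamic programs:

- **Optimistic Step:** Choose both players' actions, consistently with the data, to maximize a combination of return, entropy and the number of unvisited states encountered. Let $f(s)$ be the probability that this plan visits $s$.
- **Pessimistic Step:** Give each unvisited state a bonus proportional to $f(s)$, up to a cap. Plan against the worst leader consistent with the data, and play the result.

Lemma 2 shows that the pessimistic value, including bonuses, is nearly $V^*(\pi)$ or larger. The entropy term bounds the total bonus that can ever be collected. Appendix C gives the proof, and Appendix D extends the polynomial relation to randomized leaders.

**Relation to prior approaches.** The oracle of Theorem 1 is exact, so it can serve as the initial segment of the leader POMDP of Gerstgrasser and Parkes (2023). In deterministic, fully observed games, any exact query-based segment, including a meta-follower's fixed context, can thus be replaced by ordinary play. The segment grows by a factor $O(H^4\log(2|A||B|))$. To preserve tie-breaking in the leader's favor, apply the theorem after adding a sufficiently small multiple of the leader's reward to the follower's, and renormalizing.

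## 4 Games in Which Queries Help

We first drop full observation.

**Theorem 3.** *For every $n\ge1$ there is a deterministic game with binary actions and horizon $2n$, in which each observation is shared by at most two states, such that $Q_0\le n$ and $E_\varepsilon\ge(3/2)^{n-1}-1$ for all $\varepsilon<1$.*

The game is a knockout tournament in which the leader decides every match. A query oracle finds the champion by working backwards from the final. A learning oracle must find a finalist before it can see the final (Appendix E).

The second separation is less expected, since nothing is hidden from either player and the leader acts only twice.

**Theorem 4.** *For every sufficiently large power of two $N$ and every integer $J\ge1$, there is a fully observed, turn-based game with $H=3$, $W\le2N$ and $|A|,|B|\le J(N+1)$, such that*
$$Q_\varepsilon=O\big(J(\log N+\varepsilon^{-2}\log 2J)\big)\ \text{ for all }0<\varepsilon<1,\qquad E_{1/10}=\Omega(JN).$$

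For $J=1$ this is an exponential separation. For general $J$, Theorem 2 gives $E_{1/10}=O(JN\log^2(JN))$, so its product of width and query complexity is optimal up to logarithmic factors.

The construction (Appendix F) gives Example 1 many cashiers, and adds a safe action that samples one uniformly. Paying everywhere now makes the safe action optimal. A door can beat it only if the pattern of payments correlates with a codeword naming that door. A query oracle reads this name from a few cashiers. A learning oracle sees only scattered symbols, which reveal nothing about it.

| Leader sees | Transitions | Episodes needed to match $Q$ queries |
|---|---|---|
| The state | Deterministic | $\tilde O(Q)$ |
| The state | Width $W$, turn-based | $\tilde\Theta(WQ)$ in the worst case |
| The state | Width $W$, simultaneous | $\tilde O(W^3Q)$ |
| All but one bit | Deterministic | Can be $2^{\Omega(Q)}$, with $H=O(Q)$ |

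*Table 1: Summary, suppressing logarithms and polynomial factors in $H$ and $1/\varepsilon$. The middle rows compare accuracy $\varepsilon$ for play with accuracy $\varepsilon/(21H)$ for queries.*

## 5 Conclusion

We have shown that a large advantage of counterfactual queries over play must come from information hidden from the leader or from randomness with many outcomes. Each of these can produce an exponential advantage by itself. Without them, a follower that knows the game can match any query oracle through play, up to a modest factor.

Our results concern a single follower. We have not optimized the powers of $H$ and $1/\varepsilon$, and the exponent of $W$ for simultaneous moves remains between one and three. For randomized leaders, our width also counts the leader's own randomness. Whether this is necessary is open.

## A Proof of Lemma 1 and Lemma 2

**Proof of Lemma 1.** If $p$ is a $\delta$-best response to $\sigma_j$, then $V(p,\sigma_j)>V(p,\sigma)+\delta$. The two plays can be coupled to agree unless they enter $D_j$, so $d^{p,\sigma}(D_j)>\delta$. The sets $D_j$ are disjoint and lie in one layer. Hence any $p$ is a $\delta$-best response to at most $\min\{W,1/\delta\}$ of the $\sigma_j$.

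Run an optimal query oracle on $\sigma$. With the same random choices, its run on $\sigma_j$ is identical unless it queries $D_j$. Thus, in the run on $\sigma$,
$$\tfrac23\le\Pr[D_j\text{ is queried}]+\Pr[\text{the output is a }\delta\text{-best response to }\sigma_j].$$
Summing over $j$ gives $\frac23k\le Q_\delta+\min\{W,1/\delta\}$. ∎

**Proof of Lemma 2.** Set $\sigma^{H+1}=\sigma$. For $h=H,\dots,1$ we obtain $\sigma^h$ from $\tau=\sigma^{h+1}$ by changing only layer $h$. In particular, $\tau$ agrees with $\sigma$ on layers $1,\dots,h$.

At each $s\in S_h$, choose a leader action that maximizes the follower's optimal value from $s$, given $\tau$ on later layers. Call it the *generous* action, and let $\Delta(s)\in[0,1]$ be its gain over $\tau(s)$. Let $\tau[D]$ be $\tau$ with generous actions on $D\subseteq S_h$. Then
$$V^*(\tau[D])=\max_q\Big\{K(q)+\sum_{s\in D}d^{q,\sigma}(s)\Delta(s)\Big\},\tag{1}$$
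where $K(q)$ is the return against $\tau$ from following $q$ before layer $h$ and playing optimally from then on.

Call $D\subseteq S_h$ a *block* if it is $\eta$-reachable under $\sigma$ and $V^*(\tau[D])>V^*(\tau)+2\delta$. Blocks are nonempty. Take a maximal family of pairwise disjoint blocks, with union $C_h$. By Lemma 1, applied to $\tau$, it has at most $k_\delta$ members. Set $\sigma^h=\tau[S_h\setminus C_h]$. We claim that
$$V^*(\sigma^h)\le V^*(\tau)+2\delta+(W-1)\eta.\tag{2}$$

Suppose not, and let $q$ attain the maximum in (1) for $S_h\setminus C_h$. As $\eta\le1/W$, at most $W-1$ states of $S_h$ have $0<d^{q,\sigma}(s)<\eta$. Dropping them loses at most $(W-1)\eta$. So $\{s\in S_h\setminus C_h:d^{q,\sigma}(s)\ge\eta\}$ is a block disjoint from $C_h$, contradicting maximality.

Let $C=\bigcup_hC_h$. The policy $\sigma^1$ equals $\sigma$ on $C$ and is generous everywhere else. If $\sigma'$ agrees with $\sigma$ on $C$, backward induction shows that the follower's optimal value from every state is at most as large under $\sigma'$ as under $\sigma^1$. Summing (2) over $h$ finishes the proof. ∎

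## B Proof of Theorem 1

**Pessimistic planning.** This step is shared with Theorem 2, so we allow random transitions. A state is *known* once it has been visited. Let $U$ be the set of unknown states. Put $B(s)=B$ for $s\in U$, and $B(s)=\{\pi(s)\}$ otherwise. Given a bonus $c:S\to[0,\infty)$, define backwards
$$Z(s)=c(s)+\min_{b\in B(s)}\max_{a\in A}\big\{r(s,a,b)+\mathbb E[Z(s')\mid s,a,b]\big\},$$
with continuation value zero after layer $H$.

Let $\sigma(s)$ be a minimizing $b$. Let $\alpha(s,b)$ be the maximizing $a$ for a given $b$, with ties broken by a fixed order on $A$. Put $p(s)=\alpha(s,\pi(s))$. Since $\pi(s)\in B(s)$, backward induction gives
$$V(p,\pi)+\langle d^{p,\pi},c\rangle\ \ge\ Z(s_1)\ =\ \max_q\big\{V(q,\sigma)+\langle d^{q,\sigma},c\rangle\big\}.\tag{3}$$

The oracle may not know $p$ at unknown states. To *play $\alpha$* means to use $p(s)$ at currently known states and $\alpha(s,b_0)$ elsewhere, for a fixed $b_0\in B$.

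**Weights.** Now let the game be deterministic, and put $k=k_0=\frac32(Q_0+1)$. A path is specified by $H$ pairs of actions. It is *live* if its leader actions agree with $\pi$ at known states and its return exceeds that of every episode played so far. A live path with $j$ unknown states has weight $2^j$, and other paths have weight zero. Weights never increase, and their total $w$ starts at $(2|A||B|)^H$.

While $w>0$, the oracle runs the following phase. Let $\theta$ be a weighted median of the returns of live paths. Let $Y$ be the set of unknown states $s$ such that the paths through $s$ have total weight at least $w/(2Hk)$. Compute $\alpha$ for the bonus $c=\mathbf 1_Y$, and play it for $H+1$ episodes.

**The planned value is at least $\theta$.** Suppose $Z(s_1)<\theta\le1$. By (3), $V^*(\sigma)<\theta$ and no state of $Y$ is reachable under $\sigma$. Lemma 2, with $\delta=0$ and $\eta=1$, gives a set $C$ of at most $Hk$ states reachable under $\sigma$. In particular, $C\cap Y=\emptyset$.

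Every live path with return at least $\theta$ disagrees with $\sigma$ at some state of $C$. Otherwise, writing its leader actions into $\sigma$ would give a policy $\sigma'$ that agrees with $\sigma$ on $C$ and has $V^*(\sigma')\ge\theta$, contrary to Lemma 2. The state of disagreement is unknown, since both the path and $\sigma$ agree with $\pi$ at known states.

These paths have total weight at least $w/2$. Some unknown state of $C$ therefore carries weight at least $w/(2Hk)$ and belongs to $Y$, a contradiction.

**Progress.** By (3), the path of $(p,\pi)$ either earns at least $\theta$ or visits $Y$. Each episode follows this path up to its first unknown state, and reveals that state. So the last episode of the phase follows the whole path.

If it earns at least $\theta$, paths holding at least half of the weight cease to be live. If it visits $s\in Y$, every path through $s$ has lost at least half of its weight. Either way, $w$ is multiplied by at most $1-1/(4Hk)$.

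A live path has weight at least one, so none remains after at most $4H^2k\ln(2|A||B|)+1$ phases. The path of a best response to $\pi$ is then not live, so some episode has matched its return. The oracle outputs a policy repeating its best episode. ∎

## C Proof of Theorem 2

Set
$$\gamma=\frac{\varepsilon}{21},\qquad\eta=\frac{\gamma}{HW},\qquad\lambda=\frac{Hk_\delta}{\eta\gamma},\qquad L=H\big(1+\ln(|A||B|)\big),\qquad\beta=\frac L\gamma.$$
Since $\delta=\gamma/H$, the error term in Lemma 2 is at most $3\gamma$.

**Optimistic step.** A *plan* $\nu$ assigns to each state $s$ a distribution on $A\times B(s)$. It induces a distribution $\mathbb P_\nu$ on paths. Let $R$ be the return of a path, and $N_X$ the number of its states in $X$. Define
$$F_U(\nu)=\mathbb E_\nu\Big[\beta R+N_U-\sum_h\ln\nu(a_h,b_h\mid s_h)\Big],\qquad\Psi(U)=\max_\nu F_U(\nu).$$
We have $0\le F_U(\nu)-\beta\,\mathbb E_\nu R\le L$, so $0\le\Psi(U)\le\beta+L$.

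To find the maximizer, compute backwards
$$g(s,a,b)=\beta r(s,a,b)+\mathbf 1_U(s)+\mathbb E[\psi(s')\mid s,a,b],\qquad\psi(s)=\ln\sum_{a\in A,\,b\in B(s)}e^{g(s,a,b)},$$
with continuation value zero after layer $H$. Set $\nu^*(a,b\mid s)=e^{g(s,a,b)-\psi(s)}$. The terms in $\psi$ telescope, giving for every plan $\nu$
$$F_U(\nu)=\psi(s_1)-\mathrm{KL}(\mathbb P_\nu\,\|\,\mathbb P_{\nu^*}).\tag{4}$$
Thus $\nu^*$ is optimal and $\Psi(U)=\psi(s_1)$. Let $f(s)$ be the probability that $\nu^*$ visits $s$.

**Lemma 3.** *We have $\mathbb E_{\nu^*}R\ge V^*(\pi)-\gamma$. Moreover, $\Psi(U\setminus X)\le\Psi(U)-f(X)/(2H)$ for every $X\subseteq U$.*

*Proof.* A best response together with $\pi$ is a plan. So $\beta V^*(\pi)\le\Psi(U)\le\beta\,\mathbb E_{\nu^*}R+L$, which is the first claim.

Every plan $\nu$ allowed for $U\setminus X$ is allowed for $U$. By (4) and Jensen's inequality,
$$F_{U\setminus X}(\nu)=\Psi(U)-\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu^*})-\mathbb E_\nu N_X\le\Psi(U)+\ln\mathbb E_{\nu^*}e^{-N_X}.$$
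As $N_X\in\{0,\dots,H\}$, we have $e^{-N_X}\le1-N_X/(2H)$. The second claim follows from $\mathbb E_{\nu^*}N_X=f(X)$. ∎

**Pessimistic step.** Compute $Z,\sigma,\alpha$ as in Appendix B, with bonus $c(s)=\min\{\lambda f(s),1/\eta\}$ on $U$ and zero elsewhere.

**Lemma 4.** $Z(s_1)\ge V^*(\pi)-5\gamma$.

*Proof.* We may assume $Z(s_1)<1$. Apply Lemma 2 to $\sigma$, and let $D$ be one of the $\eta$-reachable sets forming $C$. By (3), $\eta\,c(D)\le Z(s_1)<1$. So the cap $1/\eta$ is not attained on $D$, and $f(D\cap U)<1/(\lambda\eta)$. Summing over at most $Hk_\delta$ sets gives $f(C\cap U)\le\gamma$.

Draw $(q(s),\sigma'(s))$ from $\nu^*(\cdot\mid s)$, independently for each state. No state repeats in an episode, so the play of $(q,\sigma')$ has law $\mathbb P_{\nu^*}$. Let $\sigma''$ equal $\sigma$ on $C$ and $\sigma'$ elsewhere. Then $\sigma'$ and $\sigma''$ differ only on $C\cap U$, and
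$$\mathbb E_{\nu^*}R=\mathbb E\,V(q,\sigma')\le\mathbb E\,V(q,\sigma'')+f(C\cap U)\le V^*(\sigma)+4\gamma\le Z(s_1)+4\gamma.$$
Now apply Lemma 3. ∎

**One phase.** A phase computes $\alpha$ and plays it for $m$ episodes. Let $X$ be the set of states revealed. Let $\hat p$ be the policy that plays $\alpha$ with the knowledge available at the end of the phase. We show that, conditionally on earlier phases,
$$\mathbb E\big[V^*(\pi)-V(\hat p,\pi)\big]\le6\gamma+\lambda\,\mathbb Ef(X).\tag{5}$$
By (3) and Lemma 4, we already know that $V^*(\pi)-V(p,\pi)\le5\gamma+\langle d^{p,\pi},c\rangle$.

In a turn-based game take $m=1$. Here $\alpha(s,b)$ does not depend on $b$, so the episode follows $p=\hat p$. Then $\lambda\,\mathbb Ef(X)=\lambda\sum_{s\in U}d^{p,\pi}(s)f(s)\ge\langle d^{p,\pi},c\rangle$, which gives (5).

In general take $m=\lceil2H^2W/(\eta\gamma)\rceil=O(H^3W^2/\varepsilon^2)$. Let $u_i$ be the probability that a fresh play of $(p,\pi)$ meets a state that is still unknown after $i$ episodes of the phase. Episode $i+1$ follows $p$ until it meets such a state. It therefore reveals a new state in the support of $d^{p,\pi}$ with conditional probability $u_i$. This support has at most $HW$ states and $u_i$ is nonincreasing, so $\mathbb Eu_m\le HW/m$. Moreover,
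$$V(\hat p,\pi)\ge V(p,\pi)-u_m,\qquad\langle d^{p,\pi},c\rangle\le\lambda f(X)+Hu_m/\eta.$$
Since $(1+H/\eta)HW/m\le\gamma$, (5) follows.

**All phases.** Run
$$T=\lceil2H\lambda(\beta+L)/\gamma\rceil=O\big(H^4\varepsilon^{-4}Wk_\delta\log(2|A||B|)\big)$$
phases, and output $\hat p$ from a uniformly random one. By Lemma 3, the values $f(X)$ sum to at most $2H(\beta+L)$ over all phases. By (5), the output has expected loss at most $7\gamma=\varepsilon/3$ relative to $V^*(\pi)$. Markov's inequality finishes the proof. ∎

## D Theorem 2: Randomized Leaders

Now let $\pi(s)$ be a distribution on $B$, with each query or visit returning a fresh sample. Define $\bar Q_\varepsilon$, $\bar E_\varepsilon$ and $\bar W$ as before, with $\pi$ ranging over randomized policies.

**Corollary 1.** *In every fully observed game, $\bar E_\varepsilon$ is bounded by a fixed polynomial in $\bar Q_{\varepsilon/(84H)}$, $H$, $\bar W$, $|B|$, $1/\varepsilon$ and $\log(2|S||A|)$.*

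*Proof.* For an integer $n$, form a game $M'$ whose leader actions are the empirical distributions of $n$ elements of $B$, with rewards and transitions averaged accordingly. It has at most $(n+1)^{|B|}$ leader actions, width at most $\bar W$, and query complexity at most $\bar Q$ at each accuracy. Let $T'$ be the number of episodes used by the oracle of Theorem 2 on $M'$ at accuracy $\varepsilon/4$.

Put $\xi=\varepsilon/(36T'H\bar W)$, and choose $n\ge(|B|+\ln(12|S|))/\xi^2$. Our bound on $T'$ grows only logarithmically in $n$, so a polynomial $n$ suffices.

Draw the leader's successive actions at each state in advance, and let $\pi'(s)$ be the empirical distribution of the first $n$. By Hoeffding's inequality and a union bound over states and subsets of $B$, with probability at least $11/12$ every $\pi'(s)$ is within total variation distance $\xi$ of $\pi(s)$. Call this event $\mathcal G$.

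We simulate the oracle against $\pi'$. Each of its episodes uses a policy $q$ that is fixed when the episode starts. We first play $q$ for $\lceil8n/\xi\rceil$ real episodes. We then generate the episode of $M'$ internally, aborting if it meets a state with fewer than $n$ real visits.

By a Chernoff bound, each of the at most $H\bar W$ states with $d^{q,\pi}(s)\ge\xi$ gets fewer than $n$ visits with probability at most $e^{-n}\le\xi$. On $\mathcal G$, the internal episode meets a state with $d^{q,\pi}(s)<\xi$ with probability at most $H\bar W\xi+H\xi$. So the probability that $\mathcal G$ holds and we abort is at most $3T'H\bar W\xi\le1/12$.

Run without aborts, the oracle has expected loss at most $\varepsilon/12$ against $\pi'$. Its loss exceeds $\varepsilon/2$ with probability at most $1/6$. On $\mathcal G$, every policy's values against $\pi$ and $\pi'$ differ by at most $H\xi\le\varepsilon/4$. The output is therefore an $\varepsilon$-best response to $\pi$ with probability at least $2/3$. ∎

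## E Proof of Theorem 3

**Game.** Take a complete binary tree of height $n$. In the first $n$ steps the follower chooses a leaf. In the next $n$ steps it climbs towards the root. On arrival at a node $v$ the state is $(v,e)$, where $e\in\{0,1\}$ identifies the child it came from. The leader observes only $v$.

The follower *passes* $v$ if the leader's action is $e$, and otherwise moves through dead states until the horizon. Passing the root pays $1$, and there are no other rewards. At all other states the leader sees the state and its action has no effect.

**Queries.** Following the leader's actions down from the root finds a winning leaf in $n$ queries.

**Episodes.** Let the leader's actions at tree nodes be independent uniform bits, and fix its other actions. Run a learning oracle for $T$ episodes, and then run its output for one more. Let $P_h$ count the nodes of height $h$ that are ever passed, where a leaf is passed when chosen. Thus $P_0\le T+1$.

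Fix $h\ge1$. Among nodes of height $h$, let $X$ count those reached, $G$ those passed on the first arrival, and $K$ those first passed on a later arrival. On the first arrival at a node, its bit is independent of everything seen. So $\mathbb EG=\mathbb EX/2$, and hence $\mathbb EK\le\mathbb EX/2$.

Every reached node has a passed child, and every node counted by $K$ has two. Thus $P_{h-1}\ge X+K$, and
$$\mathbb EP_h=\tfrac12\mathbb EX+\mathbb EK\le\tfrac23(\mathbb EX+\mathbb EK)\le\tfrac23\,\mathbb EP_{h-1}.$$
For $\varepsilon<1$, an $\varepsilon$-best response passes the root. Therefore $\frac23\le\mathbb EP_n\le(T+1)(2/3)^n$. ∎

## F Proof of Theorem 4

**A code.** Write $N=2^\ell$ and $n=4096\ell$. Fix $\rho\in(0,1/2)$ with binary entropy at most $1/8192$. On $\mathbb R^n$ use the inner product $\langle v,v'\rangle=\frac1n\sum_iv_iv'_i$. For large $\ell$ there is a linear map $y:\mathbb F_2^\ell\times\mathbb F_2^\ell\to\mathbb F_2^n$ with the following properties, where $Y_i(x,u)=(-1)^{y_i(x,u)}$:

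1. Distinct inputs satisfy $|\langle Y(x,u),Y(x',u')\rangle|\le1/32$.
2. For fixed $x$ and uniform $u$, any set of at most $\rho n$ coordinates of $y(x,u)$ is jointly uniform.

To see this, choose the matrix of $y$ uniformly. By Hoeffding's inequality, property 1 fails with probability at most $2\cdot4^\ell e^{-n/2048}=2(4/e^2)^\ell$. Property 2 fails only if a nonempty set of at most $\rho n$ rows of the part acting on $u$ sums to zero. This has probability at most $2^{n/8192}2^{-\ell}=2^{-\ell/2}$.

Property 1 gives a Johnson bound: for any $z\in[-1,1]^n$, fewer than $32$ codewords have $\langle Y,z\rangle>1/4$. Indeed, if there are $m\ge1$ of them, then $(m/4)^2<\|\sum Y\|^2\le m+m^2/32$.

**Game.** Let $G=\lfloor N/n\rfloor$. The last layer consists of a dead state and the *cashiers* $(j,g,i,e)\in[J]\times[G]\times[n]\times\{0,1\}$. We call $j$ the copy and $g$ the cluster. At a cashier, the leader pays either $1/2$ or nothing. In the first step the follower picks a copy $j$ and one of the following actions:

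- **Safe action.** This pays $1/8$ and leads, through a waiting state, to a uniform cashier of copy $j$.
- **Door $x\in\mathbb F_2^\ell$.** This leads to a state $(j,x,g)$ with $g$ uniform. There the leader either closes the door, which leads to the dead state, or names $u\in\mathbb F_2^\ell$, which leads to the cashier $(j,g,i,y_i(x,u))$ with $i$ uniform.

The game is fully observed and turn-based, with $|A|=J(N+1)$, $|B|=N+1$ and $W\le2Gn\le2N$.

**Queries.** Fix any leader policy and a copy. Let $w(g,i,e)\in\{0,1\}$ indicate payment, and let $\mu$ be its mean. Put
$$z_g(i)=w(g,i,0)-w(g,i,1),\qquad\chi(g,x)=\max\big\{0,\ \max_u\langle Y(x,u),z_g\rangle\big\}.$$
The safe action earns $\mu/2+1/8$. Since $w(g,i,e)=\frac12(w(g,i,0)+w(g,i,1))+\frac12(-1)^ez_g(i)$, door $x$ earns at most $\mu/2+\frac14\mathbb E_g\chi(g,x)$.

A door that beats the safe action of its copy therefore has $\mathbb E_g\chi(g,x)>1/2$. As $\chi\le1$, it has $\chi(g,x)>1/4$ in more than a third of the clusters. By the Johnson bound, each cluster has fewer than $32$ doors with $\chi(g,x)>1/4$.

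The oracle samples six clusters in each copy and queries all their cashiers, using $12nJ$ queries. It lists all safe actions, and all doors with $\chi>1/4$ in a sampled cluster. Some optimal action is either safe or beats the safe action of its copy. So the list, of size $O(J)$, contains an optimal action with probability at least $1-(2/3)^6>9/10$.

Simulating $O(\varepsilon^{-2}\log2J)$ episodes per listed action estimates all their values within $\varepsilon/2$, with probability at least $9/10$. The oracle outputs the action with the best estimate. This proves the bound on $Q_\varepsilon$.

**Episodes.** The *null* leader closes every door. It draws independent uniform bits $\zeta(j,g,i)$, and pays at $(j,g,i,e)$ exactly when $e=\zeta(j,g,i)$. Its irrelevant actions are fixed.

The *planted* leader differs as follows. It draws a uniform door $(j^*,x^*)$ and independent uniform $u_1,\dots,u_G$. It names $u_g$ at $(j^*,x^*,g)$, and sets $\zeta(j^*,g,i)=y_i(x^*,u_g)$. The planted door then earns $1/2$, safe actions earn $3/8$, and other doors earn nothing. A $1/10$-best response must choose the planted door.

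A safe episode reveals one bit $\zeta(j,g,i)$, at a uniform position in the chosen copy. Fix $(j^*,x^*)$. By property 2, the runs against the two leaders can be coupled to agree until the planted door is played, or some cluster of copy $j^*$ is visited more than $\rho n$ times.

We bound these events in a null run of $T$ episodes, which is independent of $(j^*,x^*)$. Let $\kappa>0$ be a small absolute constant.

- The planted door is played or output with probability at most $(T+1)/(JN)$.
- Copy $j^*$ receives more than $\kappa N$ safe episodes with probability at most $T/(\kappa JN)$.
- Put $t=\lfloor\rho n\rfloor+1$. Among the first $\lfloor\kappa N\rfloor$ safe episodes in copy $j^*$, some cluster occurs at least $t$ times with probability at most
$$G\Big(\frac{e\kappa N}{Gt}\Big)^t\le N\Big(\frac{2e\kappa}{\rho}\Big)^{\rho n}\le\frac1N.$$
Here we use $N/G\le2n$, and choose $\kappa$ so that $(2e\kappa/\rho)^{4096\rho}\le1/4$.

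Success against the planted leader thus requires
$$\frac23\le\frac{T+1}{JN}+\frac{T}{\kappa JN}+\frac1N,$$
and so $T=\Omega(JN)$. ∎
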